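\documentclass[conference,onecolumn,letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Reverse Jensen Inequality for Mixtures and the Limits of Stable Mutual Information Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Variational estimators of mutual information are designed so that their mean is a lower bound for every distribution. When the information is large, the known ones have either a large bias or an exponentially large variance. We determine how much of this is unavoidable. The main tool is a reverse Jensen inequality for arbitrary mixtures in $\R^m$, which loses only $\varepsilon m$ nats and uses a fixed dictionary of densities with polynomial description length. For a known Gaussian or discrete memoryless channel and any input law, we show that the best mean of a low-variance lower bound is, to leading order, the information bottleneck value $\inf_U I(X;Y|U)+\frac12I(U;X)$. Polynomial batches suffice, and no estimator with subexponential batch size and variance does better. For Gaussian inputs to the Gaussian channel, the relative bias can therefore vanish exactly when the signal-to-noise ratio is at most $0$\,dB. Without knowledge of the channel, vanishing variance and vanishing relative bias are possible on the correlated Gaussian benchmark for correlations up to $1/3$, and impossible above $1/2$.
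\end{abstract}

\section{Introduction}
Jensen's inequality moves an expectation inside a convex function. Applied to the log-sum-exp function, it shows that a mixture density $q=\sum_j\alpha_jq_j$ and a random vector $Y$ satisfy
\begin{equation}\label{eq:jensen}
\log\sum_j\alpha_j\exp\big(\E[\log q_j(Y)]\big)\le \E[\log q(Y)].
\end{equation}
A lower bound on mutual information (MI) requires a lower bound on an output entropy, and hence the opposite direction. Reverse inequalities are available for exponential families \cite{jebara} and under moment or tail conditions \cite{wunder,merhav}. Wunder, Gro\ss, Fritschek and Schaefer \cite{wunder} base theirs on the moment ratio $\E[X^p]/\E[X]^p$. Their aim is an MI estimator that is a lower bound, is stable, and has a small bias when the MI is large. Poole et al.\ \cite{poole} had asked whether low bias and low variance can be combined at large MI and small batch size.

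We reverse \eqref{eq:jensen} without a moment ratio and use the result to study this question in high dimension $m$. Call an estimator \emph{valid} if its mean is at most the MI under every distribution. Call it \emph{stable} at a source if its batch size and its $p$-th central moment at that source are subexponential in $m$. We obtain the following results.
\begin{itemize}
\item For a known channel and an arbitrary input law, the largest mean of a valid and stable estimator is
\[
\inf_{U-X-Y}\Big\{I(X;Y|U)+\frac1p I(U;X)\Big\}+o(m)
\]
(Theorems \ref{thm:converse} and \ref{thm:achieve}). For memoryless sources the relative bias can vanish if and only if the strong data processing constant is at most $1/p$.
\item Without knowledge of the channel, there are valid estimators with polynomial batch size and vanishing variance that recover any prescribed fraction below one of an MI of order $m$. This holds for Gaussian pairs with correlation at most $1/3$ and for all finite sources close to independence. It fails for Gaussian pairs with correlation above $1/2$ (Corollaries \ref{cor:gauss} and \ref{cor:finite}).
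\end{itemize}
In comparison, a Donsker--Varadhan critic with a subexponential moment ratio never recovers more than a fraction $1/p$ of the MI (Remark \ref{rem:ratio}). As in the analyses of \cite{poole,song}, bias and variance are evaluated with the best critic for the source, while validity holds for every critic. The results concern what is statistically possible, and our estimator is not computationally efficient.

Section \ref{sec:rj} proves the reverse inequality. Section \ref{sec:mi} reviews variational MI estimation, proves the converse and constructs the estimator. Section \ref{sec:eval} evaluates the limits for standard sources, and Section \ref{sec:concl} discusses what remains open.

\section{Reverse Jensen Inequality for Mixtures}\label{sec:rj}
Logarithms are natural and all spaces are standard Borel. We identify laws on $\R^m$ with their densities. We write $D$ for the Kullback--Leibler divergence, $d_W$ for the Euclidean $1$-Wasserstein distance, and $J(\rho\|q)=\E_\rho|\nabla\log(\rho/q)|^2$ for the relative Fisher information. The Donsker--Varadhan (DV) inequality is $\E_\rho f\le D(\rho\|q)+\log\E_qe^f$.

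\subsection{Gaussian Mixtures}
Fix $r\ge1$ and put $R=r\sqrt m$. Let $\gamma$ be the standard Gaussian law on $\R^m$. Let $\cM$ be the set of laws of $V+G$, where $|V|\le R$ and $G\sim\gamma$ is independent of $V$. Each $q\in\cM$ has the form
\[
q=e^\psi\gamma,\qquad \psi(y)=\log\E\big[e^{\langle V,y\rangle-|V|^2/2}\big].
\]
The function $\psi$ is smooth and convex, and $\nabla\psi(y)=\E[V\mid V+G=y]$ has norm at most $R$. For $q,q'\in\cM$, the function $\log(q/q')$ is therefore $2R$-Lipschitz, and
\begin{equation}\label{eq:cont}
D(q\|q')\le 2R\,d_W(q,q'),\qquad D(q\|q')\le2R^2 .
\end{equation}
The first bound follows from $D(q\|q')\le\int(q-q')\log(q/q')$, as in \cite{pw}. The second follows from the joint convexity of $D$.

For $\kappa,T\ge1$, let $\mathcal D(\kappa,T)$ be the set of laws of $Y_t$, where
\begin{equation}\label{eq:sde}
dY_s=(F(Y_s)-Y_s)\,ds+\sqrt2\,dB_s,\qquad Y_0=u .
\end{equation}
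Here $B$ is a Brownian motion, $1\le t\le T$, $|u|\le4R$, and $F$ is any smooth $\kappa$-Lipschitz vector field with $|F|\le R$. These laws have smooth positive densities.

\begin{lemma}\label{lem:local}
For every $\delta\in(0,1)$ there are $\kappa,T$, depending only on $\delta$, such that every $q\in\cM$ admits a $\rho\in\mathcal D(\kappa,T)$ with
\[
J(\rho\|q)\le\delta^2R^2 .
\]
\end{lemma}

\begin{remark}
The law $\rho$ need not be close to $q$. It may occupy one of exponentially many modes. That Markov dynamics reach such locally stationary laws without mixing is the idea of \cite{bala,liu}. The difficulty here is that $\nabla\psi$ can have a Lipschitz constant of order $m$.
\end{remark}

\begin{proof}
\emph{Step 1: smoothing the score.} Let $\lambda=\delta^4/64$ and consider the Moreau envelope \cite{moreau}
\[
\psi_\lambda(y)=\min_z\Big\{\psi(z)+\frac{|y-z|^2}{2\lambda}\Big\},\qquad F=\nabla\psi_\lambda .
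\]
The minimizer $z=z(y)$ is smooth in $y$ and satisfies $F(y)=\nabla\psi(z)=(y-z)/\lambda$. The field $F$ is $\kappa$-Lipschitz with $\kappa=1/\lambda$, and $|F|\le R$. Moreover $0\le\psi-\psi_\lambda\le\lambda R^2/2$. Let $\tilde q$ be the probability density proportional to $e^{\psi_\lambda}\gamma$. Then $w=\tilde q/q\le e^{\lambda R^2/2}$.

Monotonicity of $\nabla\psi$ at the points $y$ and $z$ gives $\langle F,\nabla\psi-F\rangle\ge0$, and so
\[
|\nabla\psi-F|^2\le\langle\nabla\psi,\nabla\psi-F\rangle .
\]
Let $Y=V+G\sim q$. We use $\nabla w=w(F-\nabla\psi)$, then $\E[V|Y]=\nabla\psi(Y)$, and then Gaussian integration by parts to obtain
\[
\E_{\tilde q}|\nabla\psi-F|^2\le-\E\langle V,\nabla w(Y)\rangle=-\E\big[w(Y)\langle V,G\rangle\big].
\]
Reweighting the law of $(V,G)$ by $w(Y)$ gives a law at divergence at most $\lambda R^2/2$ from it. Also $\log\E e^{-\sqrt\lambda\langle V,G\rangle}\le\lambda R^2/2$. The DV inequality now yields
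\begin{equation}\label{eq:score}
\E_{\tilde q}|\nabla\psi-F|^2\le\sqrt\lambda\,R^2=\delta^2R^2/8 .
\end{equation}

\emph{Step 2: running the diffusion.} With this $F$, equation \eqref{eq:sde} is the Langevin diffusion with invariant law $\tilde q$. Let $\rho_t^u$ be the law of $Y_t$, and draw $u\sim\tilde q$, so that $\E\rho_t^u=\tilde q$. Integration by parts gives $\E\langle u,u-F(u)\rangle=m\le R^2$, and hence $\E|u|^2\le4R^2$.

We compare two starting points by a change of drift, as in \cite{atw}. The process $Y_s+(1-s)(u'-u)$, $0\le s\le1$, starts at $u'$ and ends at $Y_1$. Its drift differs by at most $(2+\kappa)|u-u'|$ from the drift that \eqref{eq:sde} prescribes at its position. By Girsanov's theorem,
\[
D(\rho_1^u\|\rho_1^{u'})\le(2+\kappa)^2|u-u'|^2/4 .
\]
Averaging over independent $u,u'\sim\tilde q$ and using convexity, we get $\E D(\rho_1^u\|\tilde q)\le2(2+\kappa)^2R^2$.

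Since $\log\tilde q$ has a bounded Hessian, the entropy dissipation inequality
\[
\int_1^TJ(\rho_t^u\|\tilde q)\,dt\le D(\rho_1^u\|\tilde q)
\]
applies \cite[Ch.~11]{ags}. Take $T=1+16(2+\kappa)^2/\delta^2$ and draw $t$ uniformly from $[1,T]$. Then $\E J(\rho_t^u\|\tilde q)\le\delta^2R^2/8$. Together with \eqref{eq:score} this gives
\[
\E J(\rho_t^u\|q)\le2\,\E J(\rho_t^u\|\tilde q)+2\,\E_{\tilde q}|\nabla\psi-F|^2\le\delta^2R^2/2 .
\]
By Markov's inequality, $J(\rho_t^u\|q)>\delta^2R^2$ has probability at most $1/2$, and $|u|>4R$ has probability at most $1/4$. Some pair $(u,t)$ avoids both events.
\end{proof}

The next lemma shows that these laws can be described with polynomially many bits, although the fields $F$ are arbitrary.

\begin{lemma}\label{lem:net}
For every $\delta\in(0,1)$ there is a set $\mathcal N$ of laws with $\log|\mathcal N|\le(2m)^C$, where $C=C(\delta,\kappa,T)$, such that every member of $\mathcal D(\kappa,T)$ is within $d_W$-distance $3\delta R$ of $\mathcal N$.
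\end{lemma}

\begin{proof}
Write $\|\cdot\|_2$ for the $L^2$ norm of a random vector. Variation of constants in \eqref{eq:sde} gives $\|Y_s\|_2\le|u|+R+\sqrt m\le6R$. Hence $\|Y_s-Y_{s'}\|_2\le9R\sqrt h$ whenever $|s-s'|\le h\le1$.

Let $L=1+\kappa$, and run the Euler scheme with $k\ge T$ steps of size $h=t/k$. Its $L^2$ errors obey $e_0=0$ and $e_{j+1}\le(1+Lh)e_j+9LRh^{3/2}$. Thus $e_k\le9R\sqrt h\,e^{LT}\le\delta R$ for a suitable $k=k(\delta,\kappa,T)$.

The output of the scheme is $f(\xi)$, where $\xi$ is standard Gaussian in $\R^{km}$. We have $\|f(\xi)\|_2\le7R$, and $f:\R^{km}\to\R^m$ is Lipschitz with constant $\Lambda=\sqrt{2T}e^{LT}$. Let $f_j$ be the part of degree $j$ in the Hermite expansion of $f$. Then
\[
\sum_jj\,\|f_j(\xi)\|_2^2=\E\|\nabla f(\xi)\|_{\mathrm{HS}}^2\le\Lambda^2m .
\]
Truncating at degree $d=\lceil\Lambda^2/\delta^2\rceil$ therefore changes $f$ by at most $\delta R$ in $L^2$. All truncations lie in the ball of radius $7R$ of one Hilbert space of dimension $n\le m(km+1)^d$. This ball has a $\delta R$-net with at most $(1+14/\delta)^n$ points. Let $\mathcal N$ consist of the laws of these polynomials evaluated at $\xi$.
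\end{proof}

\subsection{The Logarithm of a Mixture}
\begin{definition}
Let $r,c\ge1$. A channel $K$ from a space $\mathcal X$ to $\R^m$ is $(r,c)$-regular if every output law $K_x$ belongs to $\cM$ and satisfies the logarithmic Sobolev inequality $D(\rho\|K_x)\le\frac c2J(\rho\|K_x)$ for all smooth positive densities $\rho$.
\end{definition}

By \cite{bg}, such a channel also satisfies $d_W(\rho,K_x)^2\le2cD(\rho\|K_x)$. Regularity is a condition on the noise alone. Nothing will be assumed about the input law.

\begin{example}\label{ex:regular}
The channel $Y=v(X)+G$ is $(r,1)$-regular for every measurable encoder $v$ with $|v|\le R$. Next, take $m$ uses of a discrete memoryless channel with output alphabet $\mathcal Y$. Replace each output $Y_i$ by $\tilde Y_i=a\,e_{Y_i}+G_i\in\R^{|\mathcal Y|}$, where $a\ge1$ and the $e_y$ are the unit vectors. The Gaussian convolution of a law supported in a ball of radius $a$ has a logarithmic Sobolev constant bounded by some $c(a)$ \cite{ccn}, and products preserve this constant. The new channel is thus $(a,c(a))$-regular in dimension $m|\mathcal Y|$. By Fano's inequality, every Markov chain $U-X-Y$ satisfies
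\begin{equation}\label{eq:embed}
0\le I(X;Y|U)-I(X;\tilde Y|U)\le H(Y|\tilde Y)\le m\,\omega(a),
\end{equation}
where $\omega(a)\to0$ as $a\to\infty$, uniformly in $m$ and in the input law.
\end{example}

For a density $q$, put $\ell_q(x)=D(K_x\|q)$. For an input law $\pi$, let $\pi K$ be the output law and $I(\pi)$ the MI. We will often use the identity
\begin{equation}\label{eq:golden}
\E_\pi\ell_q=I(\pi)+D(\pi K\|q).
\end{equation}

\begin{theorem}[Reverse Jensen inequality]\label{thm:rj}
For $r,c\ge1$ and $\varepsilon\in(0,1)$ there is $C=C(r,c,\varepsilon)$ with the following property. For every $m$ there is a dictionary $\cQ\subset\cM$ with $\log|\cQ|\le(2m)^C$ such that, for every $(r,c)$-regular channel $K$ and every probability density $q_0$ on $\R^m$, some probability vector $\alpha$ on $\cQ$ satisfies
\begin{equation}\label{eq:rj}
\E_{K_x}[\log q_0(Y)]\le\log\sum_{q\in\cQ}\alpha_q\exp\big(\E_{K_x}[\log q(Y)]\big)+\varepsilon m\qquad\text{for all }x\in\mathcal X .
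\end{equation}
Equivalently, every finite measure $\mu$ on $\mathcal X$ satisfies
\begin{equation}\label{eq:dual}
\int e^{-\ell_{q_0}}d\mu\le e^{\varepsilon m}\max_{q\in\cQ}\int e^{-\ell_q}d\mu .
\end{equation}
\end{theorem}

\begin{remark}
Thus \eqref{eq:jensen} can be reversed once the mixture is expanded anew over a dictionary that is fixed in advance. Decompositions of high-dimensional measures into simple components were developed by Eldan \cite{eldan} and Austin \cite{austin}, and the latter discusses Lipschitz images of product measures. What we need in addition is that the component can be selected from the input $x$ alone, without seeing the noise.
\end{remark}

\begin{proof}
Set $\delta=\varepsilon/(19cr^2)$. Take $\kappa,T$ from Lemma \ref{lem:local} and $\mathcal N$ from Lemma \ref{lem:net}. For each member of $\mathcal N$ that lies within $d_W$-distance $4c\delta R$ of some element of $\cM$, select one such element. These elements form $\cQ$.

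\emph{Step 1: an extremal mixture.} Let $\mu\ne0$ and $\Phi(q)=\int e^{-\ell_q}d\mu$. If $\Phi(q)>0$, put $\pi=e^{-\ell_q}\mu/\Phi(q)$. Jensen's inequality and \eqref{eq:golden} give
\begin{equation}\label{eq:improve}
\Phi(\pi K)\ge\Phi(q)\,\E_\pi e^{\ell_q-\ell_{\pi K}}\ge\Phi(q)\,e^{D(\pi K\|q)} .
\end{equation}
As $\pi K\in\cM$, it suffices to maximize $\Phi$ over $\cM$. The laws of $V$ form a weakly compact set, on which $\Phi$ is continuous by dominated convergence. So there is a maximizer $q\in\cM$. Fix it, together with its $\pi$. By \eqref{eq:improve}, $q=\pi K$.

\emph{Step 2: a nearby input law.} Take $\rho$ for $q$ from Lemma \ref{lem:local}, and define the probability law
\[
\pi(dx)\,K_x(dy)\,\frac{\rho(y)}{q(y)}=\pi'(dx)\,\rho_x(dy).
\]
Its second marginal is $\rho$. Since $\nabla\log(\rho_x/K_x)=\nabla\log(\rho/q)$, regularity gives
\[
\int D(\rho_x\|K_x)\,\pi'(dx)\le\frac c2J(\rho\|q)\le\frac c2\,\delta^2R^2 .
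\]
Put $q'=\pi'K\in\cM$. Convexity and the transport inequality for $K_x$ imply
\[
D(\rho\|q')\le\frac c2\,\delta^2R^2,\qquad d_W(\rho,q')\le c\delta R .
\]
Hence $q'$ is within $4c\delta R$ of $\mathcal N$, and so within $8c\delta R$ of some $\hat q\in\cQ$. By \eqref{eq:cont},
\begin{equation}\label{eq:a}
D(q'\|\hat q)\le16c\delta R^2 .
\end{equation}
The joint law above has divergence $D(\rho\|q)$ from $\pi(dx)K_x(dy)$, and $\log(q'/q)$ is $2R$-Lipschitz. Therefore
\begin{equation}\label{eq:b}
D(\pi'\|\pi)\le D(\rho\|q)=D(\rho\|q')+\E_\rho\log\frac{q'}{q}\le D(q'\|q)+3c\delta R^2 .
\end{equation}

\emph{Step 3: conclusion.} By the DV inequality, \eqref{eq:golden}, \eqref{eq:a} and \eqref{eq:b},
\begin{align*}
\log\frac{\Phi(\hat q)}{\Phi(q)}=\log\E_\pi e^{\ell_q-\ell_{\hat q}}
&\ge\E_{\pi'}[\ell_q-\ell_{\hat q}]-D(\pi'\|\pi)\\
&=D(q'\|q)-D(q'\|\hat q)-D(\pi'\|\pi)\ge-19c\delta R^2=-\varepsilon m .
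\end{align*}
Since $\Phi(q_0)\le\Phi(q)$, this proves \eqref{eq:dual}.

Now take finitely many inputs with $\ell_{q_0}(x)<\infty$ and any probability vector $\beta$ on them. Applying \eqref{eq:dual} to $\mu=e^{\ell_{q_0}}\beta$ gives $\max_{q\in\cQ}\E_\beta e^{\ell_{q_0}-\ell_q}\ge e^{-\varepsilon m}$. By the minimax theorem, some $\alpha$ satisfies $e^{-\ell_{q_0}}\le e^{\varepsilon m}\sum_q\alpha_qe^{-\ell_q}$ on these inputs. By compactness of the simplex, one $\alpha$ works for all inputs. This is \eqref{eq:rj}, because $\E_{K_x}\log q(Y)=-\ell_q(x)-h(K_x)$ with a finite differential entropy $h(K_x)$. Integrating against $\mu$ leads back to \eqref{eq:dual}.
\end{proof}

\section{Stable Estimation of Mutual Information}\label{sec:mi}
Variational estimators combine a trained critic with a lower bound on the MI. MINE \cite{mine} uses the DV bound, and a linearized version is due to Nguyen, Wainwright and Jordan (NWJ) \cite{nwj}. With the optimal critic, both have a variance that is exponential in the MI \cite{song}. InfoNCE \cite{oord} has low variance but cannot exceed $\log N$ at batch size $N$, and \cite{poole} interpolates between these extremes. Clipped \cite{song} and plug-in \cite{ryu} estimators are more accurate in experiments, but they give up the lower bound property.

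The known results that apply to all estimators concern stronger guarantees. A lower bound that holds with high confidence for every distribution is typically at most $2\log N+5$ \cite{mcallester}. Uniformly accurate estimation needs exponentially many samples even for a known Gaussian channel \cite{goldfeld}. Neither result determines what a lower bound in expectation can achieve at low variance.

\subsection{Valid Estimators}
We consider two settings. With a \emph{known channel}, we observe copies of $Z=X$, and $I(\mu)$ is the MI for the input law $\mu$. With an \emph{unknown channel}, we observe copies of $Z=(X,Y)$, and $I(\mu)$ is the MI of the joint law $\mu$. Fix $p\in(1,\infty)$ and $p'=p/(p-1)$. The case $p=2$ corresponds to the variance.

\begin{definition}
An estimator $\phi(Z_1,\dots,Z_N)$ is valid if $\E_{\mu^{\otimes N}}\phi\le I(\mu)$ for every law $\mu$ of $Z$. For a source $P$, let $I_p^*(P;N,\sigma)$ be the supremum of $\E_{P^{\otimes N}}\phi$ over all valid $\phi$ with $\|\phi-\E\phi\|_{L^p(P^{\otimes N})}\le\sigma$.
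\end{definition}

Internal randomness, including outputs of a known channel, does not help. Averaging over it preserves the mean and cannot increase the central moment. The quantity that will govern $I_p^*$ is
\begin{equation}\label{eq:B}
B_p(P)=\inf_U\Big\{I(X;Y|U)+\frac1pI(U;Z)\Big\},
\end{equation}
where $U$ is generated from $Z\sim P$ by an arbitrary kernel. It lies between $I(P)/p$ and $I(P)$. For a known channel,
\[
I(P)-B_p(P)=\sup_{U-X-Y}\Big\{I(U;Y)-\frac1pI(U;X)\Big\}
\]
is the information bottleneck functional \cite{tishby}. For an unknown channel, \eqref{eq:B} is the Lagrangian of the relaxed Wyner common information \cite{wyner,sula}.

\begin{remark}\label{rem:ratio}
Let $\mathbb P$ be the joint law and $\mathbb Q$ the product of its marginals. Suppose a critic $f$ has moment ratio $b=\E_{\mathbb Q}[e^{pf}]/\E_{\mathbb Q}[e^f]^p$, as in \cite{wunder}. The DV inequality for $pf$ gives
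\[
\E_{\mathbb P}f-\log\E_{\mathbb Q}e^f\le\frac{I(X;Y)+\log b}{p}.
\]
The NWJ objective and that of \cite{wunder} lie below the left side. With $b=e^{o(m)}$ they cannot exceed $I(X;Y)/p+o(m)$.
\end{remark}

\subsection{Bounds on Variance}
The following converse holds in both settings and needs no regularity. Here and below, $C_p$ denotes constants that depend only on $p$.

\begin{theorem}\label{thm:converse}
For every source with $I(P)<\infty$, every $N\ge1$ and every $\sigma\ge1$,
\[
I_p^*(P;N,\sigma)\le B_p(P)+2\log N+p'\log(2\sigma)+C_p\log(I(P)+2).
\]
\end{theorem}

\begin{remark}
A valid estimator whose mean exceeds $B_p(P)$ by $\Omega(m)$ thus needs an exponential batch or an exponential moment. The proof combines a random codebook as in \cite{wyner} with a collision count as in \cite{mcallester}. The codebook needs only the fraction $1/p$ of Wyner's rate. The first step is the layer decomposition known from channel simulation, cf.\ \cite{li}.
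\end{remark}

\begin{proof}
Choose $U$ within $1$ of the infimum in \eqref{eq:B}. Then $a:=I(U;Z)\le p(I(P)+1)$.

\emph{Step 1: flat components.} Let $r_u=dP_{Z|U=u}/dP$. Given $(U,Z)$, draw $\tau$ uniformly from $(0,r_U(Z))$. Conditionally on $(U,\tau)$, the law of $Z$ is $P(\cdot|A)$, where $A=\{z:r_U(z)>\tau\}$.

The variable $\log r_U(Z)-\log\tau$ is standard exponential and independent of $(U,Z)$. Also $\E|\log r_U(Z)|\le a+2/e$. Hence $h(\log\tau|U,Z)=1$ and $\E|\log\tau|\le a+2$. The Laplace law maximizes the differential entropy for a given first absolute moment, so $I(\tau;Z|U)\le\log(2a+4)$. The chain rule then gives
\begin{equation}\label{eq:flat}
\E\log\frac1{P(A)}\le a+\log(2a+4),\qquad I(X;Y|U,\tau)\le I(X;Y|U)+\log(2a+4).
\end{equation}

\emph{Step 2: a random source.} Define the level $L=\lceil\log(1/P(A))\rceil$, and let
\[
w_j=\Pr(L=j),\qquad\zeta=(2\sigma)^{-p'},\qquad M=N^2/\zeta,\qquad n_j=\lceil Me^{j/p}\rceil .
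\]
For every $j$ with $w_j>0$, draw sets $A_{j,1},\dots,A_{j,n_j}$ from the law of $A$ given $L=j$, all independently. Put
\[
\mu=\sum_j\sum_{l=1}^{n_j}\frac{w_j}{n_j}\,P(\cdot|A_{j,l}).
\]
The MI of a mixture is at most the entropy of its label plus the average MI of its components. We also have $H(L)\le1+\log(1+\E L)$. With \eqref{eq:flat}, this gives
\begin{equation}\label{eq:small}
\E I(\mu)\le H(L)+\E\log n_L+I(X;Y|U,\tau)\le B_p(P)+\log M+C_p\log(I(P)+2).
\end{equation}

\emph{Step 3: the law of the batch.} Let $f$ be the density of $\E\mu^{\otimes N}$ with respect to $P^{\otimes N}$. Grouping the samples by equal labels $(j,l)$ writes $f$ as a sum of nonnegative terms $f_\Gamma$ over the partitions $\Gamma$ of $\{1,\dots,N\}$. Sets with different labels are independent. Dropping the requirement that different blocks have different labels, we find
\[
f_\Gamma\le\prod_{S\in\Gamma}k_{|S|}(z_S),\qquad k_b=\sum_j\Big(\frac{w_j}{n_j}\Big)^{b-1}k_{j,b},\qquad k_{j,b}(z_1,\dots,z_b)=\E\Big[\mathbb I\{L=j\}\prod_{i=1}^b\frac{\mathbb I\{z_i\in A\}}{P(A)}\Big].
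\]
Since $P(\cdot|A)$ averages to $P$, we have $k_1=1$ almost everywhere. It follows that $k_{j,b}\le e^{j(b-1)}$. The integral of $k_{j,b}$ is at most one, so $\|k_{j,b}\|_{p'}\le e^{j(b-1)/p}$. For $b\ge2$ we conclude that
\[
\|k_b\|_{p'}\le\sum_j(w_j/M)^{b-1}\le M^{-(b-1)} .
\]
Write $f=f_0+f_1$, where $f_0$ belongs to the partition into singletons. Then $0\le f_0\le1$. In building a partition, sample $i+1$ either opens a block or joins one of at most $i$ blocks. Therefore
\[
\|f_1\|_{p'}\le\sum_\Gamma M^{-(N-|\Gamma|)}-1\le\prod_{i=1}^{N-1}\Big(1+\frac iM\Big)-1\le e^{\zeta/2}-1\le\zeta .
\]
Moreover $\|1-f_0\|_1=\|f_1\|_1\le\zeta$, so $\|1-f_0\|_{p'}\le\zeta^{1/p'}$. Altogether $\|f-1\|_{p'}\le2\zeta^{1/p'}=1/\sigma$.

Let $\phi$ be valid with $\|\phi-\E\phi\|_p\le\sigma$ under $P^{\otimes N}$. H\"older's inequality gives
\[
\E_{P^{\otimes N}}\phi\le\E\big[\E_{\mu^{\otimes N}}\phi\big]+1\le\E I(\mu)+1,
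\]
and \eqref{eq:small} completes the proof.
\end{proof}

\subsection{An Optimal Estimator from the Reverse Jensen Inequality}
Let the channel be known and $(r,c)$-regular, and let $\cQ$ be the dictionary of Theorem \ref{thm:rj}. Our critic is a function of the input alone.

\begin{definition}[Dictionary estimator]
For a bounded measurable critic $g:\mathcal X\to\R$, let
\[
\hat I_g=\frac1N\sum_{i=1}^Ng(X_i)-\frac1N\sum_{q\in\cQ}\prod_{i=1}^Ne^{g(X_i)-\ell_q(X_i)-1}-\varepsilon m-1 .
\]
\end{definition}

\begin{theorem}\label{thm:achieve}
The estimator $\hat I_g$ is valid for every $g$ and every $N$. For every input law $P$ there is a critic $g$ with values in $[0,2R^2]$ such that, under $P^{\otimes N}$ and for all $N\ge\log|\cQ|$,
\[
\E\hat I_g\ge B_p(P)-\varepsilon m-2,\qquad\|\hat I_g-\E\hat I_g\|_p\le\frac{C_p\,r^2m}{\sqrt N}.
\]
Consequently, there is $C=C(r,c,\varepsilon,p)$ such that for all $P$, all $N\ge(2m)^C$ and all $\sigma\ge1$,
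\begin{equation}\label{eq:main}
\big|I_p^*(P;N,\sigma)-B_p(P)\big|\le\varepsilon m+C\log(2N\sigma).
\end{equation}
\end{theorem}

\begin{proof}
Put $h_q=e^{g-\ell_q-1}$. Let $\mu$ be any input law, so that $I(\mu)=\E_\mu\ell_{\mu K}$. We apply Jensen's inequality, then \eqref{eq:dual} for the measure $e^g\mu$, and then $\log t\le t^N/N$:
\[
\E_\mu g-I(\mu)\le\log\E_\mu e^{g-\ell_{\mu K}}\le\varepsilon m+1+\log\max_{q\in\cQ}\E_\mu h_q\le\varepsilon m+1+\frac1N\sum_{q\in\cQ}(\E_\mu h_q)^N .
\]
The product $\prod_ih_q(X_i)$ has mean $(\E_\mu h_q)^N$. This proves validity.

We choose the critic by the duality of rate--distortion theory \cite{csiszar}. Let $\alpha$ maximize $\E_P\log\sum_q\alpha_qe^{-p\ell_q}$ over the probability vectors on $\cQ$, and set
\[
g=-\frac1p\log\sum_{q\in\cQ}\alpha_qe^{-p\ell_q}.
\]
By \eqref{eq:cont}, $0\le g\le2R^2$. The derivative of the objective at $\alpha$ towards any vertex of the simplex is nonpositive. This means $\E_Pe^{p(g-\ell_q)}\le1$, that is, $\|h_q\|_p\le e^{-1}$ for all $q\in\cQ$. By independence and Minkowski's inequality,
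\begin{equation}\label{eq:penalty}
\Big\|\frac1N\sum_{q\in\cQ}\prod_{i=1}^Nh_q(X_i)\Big\|_p\le\frac{|\cQ|e^{-N}}N\le\frac1N .
\end{equation}
Hoeffding's inequality for the average of $g$ now gives the moment bound.

Define $U\in\cQ$ by $\Pr(U=q|X=x)=\alpha_qe^{p(g(x)-\ell_q(x))}$. Using \eqref{eq:golden} conditionally on $U$, we obtain
\[
\E_Pg=\E\ell_U(X)+\frac1p\,\E\log\frac{\Pr(U|X)}{\alpha_U}\ge I(X;Y|U)+\frac1pI(U;X)\ge B_p(P).
\]
With \eqref{eq:penalty}, this is the bound on the mean. Finally, \eqref{eq:main} follows from Theorem \ref{thm:converse} and $I(P)\le2R^2$.
\end{proof}

By \eqref{eq:embed}, an estimator that is valid for $\tilde Y$ is valid for $Y$, and $B_p$ changes by at most $m\,\omega(a)$. Hence \eqref{eq:main} also holds for $m$ uses of any discrete memoryless channel and every input law on blocks, with $C=C(|\mathcal Y|,\varepsilon,p)$.

\subsection{Extension to Unknown Channels}
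When the channel from $X$ to $Y$ is unknown, we send $Z=(X,Y)$ through a channel of our own choice.

\begin{theorem}\label{thm:unknown}
Let $P$ be a joint law and $K$ an $(r,c)$-regular channel from $Z$ to $W\in\R^m$. For $N\ge\log|\cQ|$ there is an estimator that is valid for $I(X;Y)$ under all joint laws, obeys the moment bound of Theorem \ref{thm:achieve} at $P$, and has mean at $P$ at least
\[
\inf_{U-Z-W}\Big\{I(Z;W|U)+\frac1pI(U;Z)\Big\}-I(Y;W|X)-I(X;W|Y)-\varepsilon m-2 .
\]
\end{theorem}

\begin{proof}
Under any joint law $\mu$, the chain rule gives
\begin{equation}\label{eq:co}
I(X;Y)=I(X;Y|W)+I(Z;W)-I(Y;W|X)-I(X;W|Y),
\end{equation}
and the last three terms are finite. Let $K'_x,K''_y\in\cM$ be versions of the conditional laws of $W$ under $P$, given $X=x$ and given $Y=y$. Put
\[
\chi(x,y)=D(K_{(x,y)}\|K'_x)+D(K_{(x,y)}\|K''_y)\in[0,4R^2].
\]
By \eqref{eq:golden}, $\E_\mu\chi\ge I(Y;W|X)+I(X;W|Y)$ under every $\mu$, with equality for $\mu=P$. Let $\hat I_g$ be the estimator of $I(Z;W)$ from Theorem \ref{thm:achieve}. Then $\hat I_g-\frac1N\sum_i\chi(Z_i)$ is valid by \eqref{eq:co}, and it has the stated mean and moment.
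\end{proof}

\section{Evaluation for Memoryless Sources}\label{sec:eval}
Let the source consist of $m$ independent and identically distributed letters. Its \emph{stable rate} is the supremum of $\liminf_m\E\phi_m/m$ over all sequences of valid estimators with batch size and $p$-th central moment at most $e^{o(m)}$. Each lower bound on the stable rate in this section is approached with polynomial batch sizes and moments that tend to zero.

\subsection{Known Channels}
For a single letter, let $\eta(X\to Y)=\sup_{U-X-Y}I(U;Y)/I(U;X)$ be the strong data processing constant \cite{ag,agkn}.

\begin{corollary}\label{cor:dmc}
For a known discrete memoryless channel, the stable rate is the single-letter value $B_p(P_X)$. It equals $I(X;Y)$ if and only if $\eta(X\to Y)\le1/p$.
\end{corollary}

\begin{proof}
By Theorem \ref{thm:converse} and \eqref{eq:main}, it suffices to show $B_p(P_X^{\otimes m})=mB_p(P_X)$. Independent copies of $U$ give one inequality. For the other, put $U_i=(U,X^{i-1})$. Then $U_i-X_i-Y_i$ is a Markov chain, $I(U;X^m)=\sum_iI(U_i;X_i)$, and $I(U;Y^m)\le\sum_iI(U_i;Y_i)$.
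\end{proof}

For a binary symmetric channel with uniform input and crossover probability $\theta\le1/2$, we have $\eta=(1-2\theta)^2$ \cite{ag}. Low variance and vanishing relative bias are thus compatible exactly when $\theta\ge(1-1/\sqrt2)/2\approx0.146$.

For the Gaussian channel, let $\Pi$ be the projection onto the ball of radius $r\sqrt m$, which enforces a power limit.

\begin{corollary}\label{cor:awgn}
Let $Y=\Pi(\sqrt sX)+G$ with $r^2>s>0$, and let $X\sim\gamma$. For $p=2$ the stable rate is
\[
\beta(s)=\begin{cases}\frac12\log(1+s),&s\le1,\\[2pt]\frac14\log(4s),&s\ge1.\end{cases}
\]
\end{corollary}

\begin{proof}
Removing $\Pi$ changes $I(X;Y|U)$ by at most $\log2+o(1)$, uniformly in $U$. Indeed, conditioning on the indicator of $\{s|X|^2>r^2m\}$ lowers either MI by between $0$ and $\log2$. Outside this event the two channels agree, and the event contributes at most $\E[\frac s2|X|^2\,\mathbb I\{s|X|^2>r^2m\}]=o(1)$.

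Without $\Pi$, write $I(U;X)=\frac m2\log(1/d)$ with $d\in(0,1]$. The conditional entropy power inequality gives $I(X;Y|U)\ge\frac m2\log(1+sd)$. Equality holds when $U$ is $X$ plus white Gaussian noise. The minimum of $\frac12\log(1+sd)+\frac14\log(1/d)$ is attained at $d=\min\{1,1/s\}$. Hence $B_2=m\beta(s)+O(1)$, and Theorems \ref{thm:converse} and \ref{thm:achieve} apply.
\end{proof}

\subsection{Unknown Channels}
The benchmark in \cite{wunder,poole,song} consists of jointly Gaussian $X,Y\sim\gamma$ with cross-covariance $\nu I_m$, where $0<\nu<1$. Its MI is $m\,i(\nu)$ with $i(\nu)=-\frac12\log(1-\nu^2)$. We require validity under all joint laws on $\R^m\times\R^m$.

\begin{corollary}\label{cor:gauss}
For $p=2$, the stable rate $i^*(\nu)$ of the Gaussian benchmark satisfies
\begin{align*}
i^*(\nu)&=i(\nu)&&\text{for }\nu\le1/3,\\
i^*(\nu)&\ge\frac14\log\frac{27}{32(1-\nu)}>\frac{i(\nu)}2&&\text{for }\nu\ge1/3,\\
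i^*(\nu)&\le\frac14\log\frac{16(1+\nu)}{27(1-\nu)}<i(\nu)&&\text{for }\nu>1/2 .
\end{align*}
Together with $i^*\le i$, these bounds determine $i^*(\nu)$ to within $0.085$ nats for every $\nu$.
\end{corollary}

\begin{proof}
Let $v=(1-\nu)/2$. With independent $S,S'\sim\gamma$, write
\[
X=\sqrt{1-v}\,S+\sqrt v\,S',\qquad Y=\sqrt{1-v}\,S-\sqrt v\,S' .
\]
Apply Theorem \ref{thm:unknown} with $W=\Pi(\sqrt sS)+G$ and $r^2>s$. As $I(U;Z)\ge I(U;S)$, the proof of Corollary \ref{cor:awgn} shows that the infimum there is at least $m\beta(s)-O(1)$. The conditional covariance of $S$ given $X$, or given $Y$, is $vI_m$. So each of the two subtracted terms is $\frac m2\log(1+sv)+O(1)$, and
\[
i^*(\nu)\ge\beta(s)-\log(1+sv).
\]
For $\nu\le1/3$, take $s=2\nu/(1-\nu)\le1$. The right side is then $-\frac12\log(4v(1-v))=i(\nu)$. For $\nu\ge1/3$, take $s=1/(3v)\ge1$, which gives $\frac14\log(27/(64v))$. This exceeds $i(\nu)/2$ because $1+\nu>32/27$.

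For $\nu>1/2$, let $U$ be $S$ plus white Gaussian noise, with conditional variance $d=3v/(1-v)<1$ for each coordinate of $S$. Given $U$, the correlation of $X_i$ and $Y_i$ is $1/2$. Theorem \ref{thm:converse} gives $i^*(\nu)\le\frac12\log\frac43+\frac14\log\frac1d$, which is the stated bound. It is smaller than $i(\nu)$ because $16(1+\nu)^3(1-\nu)<27$.

The gap between the bounds is at most $\frac14\log\frac{256}{243}$ on $[1/3,1/2]$, and at most $\frac14\log\frac{1024}{729}<0.085$ on $(1/2,1)$.
\end{proof}

\begin{corollary}\label{cor:finite}
Let $(X,Y)$ have finite alphabets and let the channel be unknown. If some finite $W$ with $X-W-Y$ satisfies $\eta((X,Y)\to W)\le1/p$, then the stable rate is $I(X;Y)$. For fixed marginals and fixed $p$, this holds for all joint laws sufficiently close to independence.
\end{corollary}

\begin{proof}
Embed $W^m$ as in Example \ref{ex:regular} and apply Theorem \ref{thm:unknown}. By \eqref{eq:embed} and the proof of Corollary \ref{cor:dmc}, the infimum is at least $m(I(Z;W)-\omega(a))$. The embedding does not increase the two subtracted terms. The first claim now follows from \eqref{eq:co} with $I(X;Y|W)=0$.

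For the second, discard letters of probability zero and use the singular value decomposition
\[
P(x,y)=P(x)P(y)\Big(1+\sum_{k=1}^ns_kf_k(x)g_k(y)\Big),
\]
where $f_k,g_k$ have mean zero and variance one. These functions are bounded in terms of the marginals, and the $s_k$ tend to zero as $P$ approaches independence. Let $W$ be uniform on $\{\pm1\}^n$. Given $W=w$, draw $X$ and $Y$ independently from $P(x)(1+\sum_k\sqrt{s_k}\,w_kf_k(x))$ and $P(y)(1+\sum_k\sqrt{s_k}\,w_kg_k(y))$. For small $s_k$ these are probability laws, and they reproduce $P$. All conditional laws $P_{W|X=x,Y=y}$ tend to the uniform law. The largest total variation distance between two of them bounds $\eta((X,Y)\to W)$, so this constant tends to zero.
\end{proof}

\section{Discussion and Conclusions}\label{sec:concl}
We reversed Jensen's inequality for arbitrary mixtures and derived from it the optimal bias of a stable MI lower bound over a known channel. The bias is the information bottleneck functional, with the order of the controlled moment as its parameter. A large MI therefore does not by itself force a choice between bias and variance. For memoryless sources, what matters is the strength of the dependence per letter.

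The guarantees hold in expectation, and the variance is measured at the source to which the critic is tuned. This is consistent with \cite{mcallester}. On a sparse random codebook drawn from $P$, our estimator usually returns about the same value as on $P$, and it remains valid through rare, very negative values.

Two questions are left open. First, for unknown channels our bounds do not match in general. In particular, we do not know whether the Gaussian benchmark admits a vanishing relative bias for $1/3<\nu\le1/2$. Second, the exponent in the batch size is large for small $\varepsilon$, the dictionary is too large to enumerate, and we have not addressed how to learn the critic. It would be useful to find a tractable family of generative models that can take the place of $\cQ$.

\end{document}
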